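\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A Small-Gain Proof of Distributed Nash Equilibrium Seeking for Strongly Monotone Games of High-Order Lipschitz Players Over Strongly Connected Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the state-based and output-based Nash equilibrium seeking algorithms of Deng and Luo.
As in their work, the players are integrator chains with globally Lipschitz uncertainties, the pseudo-gradient is strongly monotone and Lipschitz, and the digraph is strongly connected but need not be weight-balanced.
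We give a short proof that both algorithms are globally exponentially convergent for suitable gains.
The closed loop is written as gradient play driven by a residual, and one elementary estimate bounds this residual by a small multiple of itself.
No Lyapunov function for the whole closed loop is needed.
The proof covers every order $n\ge1$, and yields a single sufficient inequality on the gains of each algorithm, together with a convergence rate.
Finally, two examples show how to satisfy this inequality.
\end{abstract}

\begin{keyword}
Noncooperative games \sep Nash equilibrium \sep high-order nonlinear systems \sep weight-unbalanced digraphs \sep small gain
\end{keyword}

\end{frontmatter}

\section{Introduction}

In distributed Nash equilibrium seeking, the cost of each player depends on all decisions, while information travels only between neighbors.
A standard remedy is to evaluate the gradients at local estimates of the other decisions, which can be generated by leader-following consensus (see \cite{YeHu}).

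When the players are physical systems, their dynamics must be controlled as well.
For example, \cite{RomanoPavel} treated multi-integrators with disturbances, and \cite{DengLiu} treated multi-cluster games of integrator chains.
Adaptive algorithms for uncertain nonlinear players were given in \cite{TangYi,Huang}, and \cite{LiTang} obtained semi-global results for lower-triangular systems.
For high-order players with globally Lipschitz uncertainties, Deng and Luo \cite{DengLuo} proposed a state-based algorithm and an output-based algorithm.
Their main results \cite[Theorems 2 and 4]{DengLuo} state that suitable gains make both algorithms exponentially convergent, provided that the digraph is strongly connected and the pseudo-gradient is strongly monotone and Lipschitz.

The analysis in \cite{DengLuo} differentiates a Lyapunov function of the whole closed loop.
Its cross terms require eight inequalities for the first algorithm and nine more for the second, after which the resulting coefficients must be made positive simultaneously.
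The other works above concern different controllers, and we know of no other proof of these two theorems.

On the other hand, cross terms can be avoided by the classical small-gain method with exponentially weighted norms (see \cite{Zames,DesoerVidyasagar}).
In particular, \cite{NOS} proved geometric convergence of distributed optimization by closing a cycle of estimates in weighted supremum norms, and we borrow this scheme.
Small-gain arguments have also been applied to aggregative games over weight-balanced digraphs \cite{Liang} and to distributed optimization with nonlinear agents \cite{LiuQin}.

The purpose of this paper is to give a simpler proof of both theorems of \cite{DengLuo}, with the algorithms and assumptions unchanged.
Its contributions are the following.

\begin{itemize}
\item[(i)] The convergence analysis is reduced to one scalar inequality for the residual $d$ by which the closed loop differs from gradient play.
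Each error variable is the state of a stable subsystem, and the same elementary lemma bounds all of them in terms of $d$.
The coordinates come from the Lyapunov function of \cite{DengLuo}; what is new is to close the loop on $d$.

\item[(ii)] Output feedback needs no second analysis.
It takes one more application of that lemma, which adds the observer parameter $\mu$ to the loop gain.

\item[(iii)] Under the assumptions of \cite{DengLuo}, one inequality on the gains suffices for global exponential convergence of each algorithm, with a rate proportional to $\min\{\alpha_1,\alpha_2\}/\varepsilon^{n-1}$.
First-order players are covered by the same argument.
\end{itemize}

Section \ref{sec.basis} collects the preliminaries and states the problem.
Section \ref{sec.r} proves the two convergence theorems.
Section \ref{sec.s} gives two families of admissible gains, and Section \ref{sec.c} concludes.

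\section{Preliminaries and Formulation}\label{sec.basis}

This section proves the auxiliary facts used later and recalls the setting of \cite{DengLuo}.

\subsection{Preliminaries}

\textsl{Notations.}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, $I_q$ for the identity matrix, and $1_q$ for the vector of ones.
The symbols $\col$ and $\diag$ form stacked vectors and (block) diagonal matrices.
A polynomial or a matrix is Hurwitz if its roots or eigenvalues have negative real parts.
Given $\lambda,T>0$ and a continuous signal $\phi$, let
\begin{equation}\label{norm}
\|\phi\|:=\max_{0\le t\le T}\exp(\lambda t)\,|\phi(t)|.
\end{equation}
This number is finite, and a bound on it that is independent of $T$ means that $\phi$ decays at rate $\lambda$.

\subsubsection{Graph Theory}

Let $\mathcal G$ be a digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}\ge0$ and $a_{ii}=0$.
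Here $a_{ij}>0$ means that node $i$ receives information from node $j$.
The Laplacian matrix $L$ is given by $(Lh)_i=\sum_k a_{ik}(h_i-h_k)$.
The digraph is strongly connected if every node can be reached from every other node along a directed path.
No balance between in-degrees and out-degrees is assumed.

The next fact is standard (cf.\ \cite{HuHong}), and its proof is the diagonal dominance argument of \cite{Taussky}.

\begin{lemma}\label{lem.H}
If $\mathcal G$ is strongly connected and $H_j:=L+\diag\{a_{1j},\dots,a_{Nj}\}$, then $-H_j$ is Hurwitz for every $j\in\mathcal V$.
\end{lemma}

\begin{proof}
Suppose that $H_jh=\nu h$ with $\operatorname{Re}\nu\le0$ and $\max_i|h_i|=1$.
Whenever $|h_i|=1$,
\[
\sum_k a_{ik}+a_{ij}\le\Big|\Big(\sum_k a_{ik}+a_{ij}-\nu\Big)h_i\Big|
=\Big|\sum_k a_{ik}h_k\Big|\le\sum_k a_{ik}|h_k|.
\]
Hence $a_{ij}=0$, and $|h_k|=1$ for all $k$ with $a_{ik}>0$.
By strong connectivity, this spreads to every node.
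Then no node receives information from $j$, a contradiction.
\end{proof}

\subsubsection{Stable Subsystems}

We call a map $\Phi:\mathbb R^q\to\mathbb R^q$ \emph{stable} if it is globally Lipschitz, $\Phi(0)=0$, and some symmetric positive definite matrix $P$ satisfies
\[
\phi^TP\Phi(\phi)\le-|\phi|^2,\quad\forall\phi\in\mathbb R^q.
\]
Every Hurwitz matrix $A$ defines a stable map, because $PA+A^TP=-2I_q$ has a symmetric positive definite solution (see \cite[Theorem 4.6]{Khalil}).

The following form of the usual input-to-state estimate is our main tool.
Note that the gain from $r$ to the derivative $\dot\phi$ does not depend on $\gamma$.

\begin{lemma}\label{lem.gain}
For every stable map $\Phi$, there are $c,C>0$, depending only on $\Phi$, with the following property.
If $\dot\phi=\gamma\Phi(\phi)+r$ with $\gamma>0$ and $r$ continuous, then, for $0<\lambda\le c\gamma$ and all $T>0$,
\[
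\gamma\|\phi\|+\|\dot\phi\|\le C\big(\|r\|+\gamma|\phi(0)|\big).
\]
\end{lemma}

\begin{proof}
Let $V=\phi^TP\phi$, $p=|P|$ and $c=1/(4p)$. Then
\[
\dot V\le-2\gamma|\phi|^2+2p|\phi||r|\le-\frac{\gamma}{p}V+\frac{p^2}{\gamma}|r|^2.
\]
On $[0,T]$, the function $U=\exp(2\lambda t)V$ therefore satisfies $\dot U\le-\frac{\gamma}{2p}U+\frac{p^2}{\gamma}\|r\|^2$, so that $U\le V(0)+2p^3\|r\|^2/\gamma^2$.
Taking square roots bounds $\gamma\|\phi\|$.
The differential equation then bounds $\|\dot\phi\|$, since $\Phi$ is Lipschitz and $\Phi(0)=0$.
\end{proof}

\subsection{Problem Formulation}

There are $N$ players, who communicate over $\mathcal G$.
Player $i$ has a decision $x_i\in\mathbb R^m$ and seeks
\begin{equation}\label{game}
\min_{x_i\in\mathbb R^m}J_i(x_i,x_{-i}),
\end{equation}
where $x_{-i}$ collects the other decisions.
Dropping the player index denotes stacking, as in $x=\col(x_1,\dots,x_N)$.

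\begin{definition}
A profile $x^*$ is a Nash equilibrium of the game \eqref{game} if $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ for each $i\in\mathcal V$.
\end{definition}

The decision of player $i$ obeys
\begin{equation}\label{sys}
x_i^{(n)}=f_i(x_i,x_i^{(1)},\dots,x_i^{(n-1)},w_i)+u_i,
\end{equation}
where $n\ge1$, $x_i^{(l)}$ is the $l$th time derivative, $w_i$ is an unknown constant, and $u_i\in\mathbb R^m$ is the input.
The four assumptions below are those of \cite{DengLuo}.

\begin{assumption}\label{ass.G}
$\mathcal G$ is strongly connected.
\end{assumption}

\begin{assumption}\label{ass.f}
Each $f_i(\cdot,w_i)$ is globally Lipschitz on $\mathbb R^{nm}$.
\end{assumption}

\begin{assumption}\label{ass.J}
Each $J_i$ is of class $C^1$, and each $J_i(\cdot,x_{-i})$ is convex.
\end{assumption}

\begin{assumption}\label{ass.F}
There are $\omega,\theta>0$ such that the pseudo-gradient $\mathcal F=\col(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$ satisfies, for all $x,x'$,
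\[
(x-x')^T(\mathcal F(x)-\mathcal F(x'))\ge\omega|x-x'|^2,\qquad
|\mathcal F(x)-\mathcal F(x')|\le\theta|x-x'|.
\]
\end{assumption}

By Assumption \ref{ass.J}, the Nash equilibria are the zeros of $\mathcal F$.
By Assumption \ref{ass.F}, the map $x\mapsto x-(\omega/\theta^2)\mathcal F(x)$ is a contraction with factor $(1-\omega^2/\theta^2)^{1/2}$.
Hence there is exactly one Nash equilibrium $x^*$.
Moreover, $\phi\mapsto-\mathcal F(x^*+\phi)$ is a stable map, with $P=I_{Nm}/\omega$.

\section{Main Results}\label{sec.r}

This section recalls the two algorithms of \cite{DengLuo} and proves their convergence.

\subsection{Distributed State-Based Algorithm}

Fix a Hurwitz polynomial $s^{n-1}+k_{n-1}s^{n-2}+\dots+k_1$ with companion matrix $A$, and set $k_n:=1$.
Then $k_1>0$. When $n=1$, we have $k_1=1$, and sums over $1\le l\le n-1$ are empty.
The state-based algorithm is
\begin{subequations}\label{alg.s}
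\begin{align}
u_i&=-\sum_{l=1}^{n-1}\varepsilon^{n-l}k_lx_i^{(l)}-\alpha_1\nabla_{x_i}J_i(x_i,\hat x_{-i})-\alpha_2y_i,\label{alg.u}\\
\dot y_i&=\sum_{l=1}^{n-1}\varepsilon^{1-l}k_lx_i^{(l)}+\frac{\alpha_1}{\varepsilon^{n-1}}\nabla_{x_i}J_i(x_i,\hat x_{-i}),\label{alg.y}\\
\dot{\hat x}_j^i&=-\alpha_3\Big(\sum_{k=1}^Na_{ik}(\hat x_j^i-\hat x_j^k)+a_{ij}(\hat x_j^i-x_j)\Big),\quad j\in\mathcal V,\label{alg.e}
\end{align}
\end{subequations}
where $\hat x_j^i$ is the estimate of $x_j$ held by player $i$, $\hat x_{-i}$ collects the $\hat x_j^i$ with $j\ne i$, and $\varepsilon,\alpha_1,\alpha_2,\alpha_3>0$ are the gains.

The closed-loop vector field is globally Lipschitz, so its solutions exist for all $t\ge0$.
With $f^*=f(x^*,0,\dots,0,w)$, it vanishes at
\begin{equation}\label{equil}
x=x^*,\quad x^{(1)}=\dots=x^{(n-1)}=0,\quad y=y^*:=f^*/\alpha_2,\quad \hat x_j^i=x_j^*.
\end{equation}
Let $X$ be the deviation of the closed-loop state from \eqref{equil}. Define
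\begin{equation}\label{kappa}
\gamma_1=\frac{\alpha_1}{\varepsilon^{n-1}},\qquad
\gamma_2=\frac{\alpha_2}{\varepsilon^{n-1}},\qquad
\kappa=\frac{1+\chi\alpha_2}{\alpha_1}+\frac{1+\gamma_1+\gamma_2}{\varepsilon}+\frac{\gamma_1}{\alpha_3},
\end{equation}
where $\chi=1$ if $n=1$ and $\chi=0$ otherwise.
The number $\kappa$ can be made arbitrarily small.
For instance, $\alpha_1=\varepsilon^{n-1/3}$, $\alpha_2=\varepsilon^{n-2/3}$ and $\alpha_3=\varepsilon\ge1$ give $\kappa\le6\varepsilon^{-1/3}$.

By the \emph{data} we mean $n$, $m$, $\mathcal G$, $\omega$, $\theta$, the Lipschitz constants in Assumption \ref{ass.f}, and the coefficients $k_l$. The gains are not part of the data.

Let $F$ be the stack of the vectors $\nabla_{x_i}J_i(x_i,\hat x_{-i})$.
Then \eqref{alg.u} and \eqref{alg.y} are the case $\delta=0$ of
\begin{equation}\label{alg.delta}
u=-\varepsilon^{n-1}\dot y-\alpha_2y,\qquad
\dot y=\sum_{l=1}^{n-1}\varepsilon^{1-l}k_lx^{(l)}+\gamma_1F+\delta.
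\end{equation}
We allow any continuous signal $\delta$, because it will later represent the observer error.

Let $v_0=x-x^*$ and $v_l=\varepsilon^{-l}x^{(l)}$ for $1\le l\le n-1$. We use the coordinates
\begin{equation}\label{coord}
\begin{aligned}
\xi&=\frac1{k_1}\sum_{l=0}^{n-1}k_{l+1}v_l,& v&=\col(v_1,\dots,v_{n-1}),\\
e&=\col(e_1,\dots,e_N),\qquad& \zeta&=y-y^*+v_{n-1},
\end{aligned}
\end{equation}
where $e_j=\col(\hat x_j^1-x_j,\dots,\hat x_j^N-x_j)$.
When $n=1$, the block $v$ is absent and $|v|$ is read as $0$.
We have $v_0=\xi-Kv$ for a matrix $K$ that depends only on the data.
Consequently, $X\mapsto(\xi,v,e,\zeta)$ is an invertible linear map.

In these coordinates, the closed loop consists of four stable subsystems.

\begin{lemma}\label{lem.loop}
Every solution of \eqref{sys}, \eqref{alg.e} and \eqref{alg.delta} satisfies
\begin{subequations}\label{loop}
\begin{align}
k_1\dot\xi&=-\gamma_1\mathcal F(x^*+\xi)+d,\label{loop.xi}\\
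\dot v&=\varepsilon(A\otimes I_{Nm})v+\col(0,\dots,0,k_1\dot\xi),\label{loop.v}\\
\dot e_j&=-\alpha_3(H_j\otimes I_m)e_j-1_N\otimes\dot x_j,\quad j\in\mathcal V,\label{loop.e}\\
\dot\zeta&=-\gamma_2\zeta+\gamma_2v_{n-1}+g,\label{loop.zeta}
\end{align}
\end{subequations}
where $g=\varepsilon^{1-n}(f-f^*)$, and the residual is
\begin{equation}\label{res}
d=\dot\zeta+\gamma_1\big(\mathcal F(x^*+\xi)-F\big)-\delta.
\end{equation}
\end{lemma}

\begin{proof}
Dividing \eqref{sys} by $\varepsilon^{n-1}$ and inserting $u$ from \eqref{alg.delta} gives $\dot v_{n-1}=g-\dot y-\gamma_2(y-y^*)$, which is \eqref{loop.zeta}.
Since $\dot v_l=\varepsilon v_{l+1}$ for $0\le l\le n-2$, the definition of $\xi$ gives
\[
k_1\dot\xi=\dot v_{n-1}+\varepsilon\sum_{l=1}^{n-1}k_lv_l,
\]
and \eqref{loop.v} follows.
By \eqref{alg.delta}, the right-hand side equals $\dot v_{n-1}+\dot y-\gamma_1F-\delta=\dot\zeta-\gamma_1F-\delta$, which proves \eqref{loop.xi}.
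Finally, \eqref{loop.e} is \eqref{alg.e} with $\dot x_j$ subtracted.
\end{proof}

From now on, $R\lesssim S$ means $R\le CS+C'|X(0)|$, where $C$ depends only on the data, and $C'$ only on the data and the gains.
Neither constant depends on $T$ or on the solution.
Such relations can be added, chained, and multiplied by positive functions of the gains.

Applying Lemma \ref{lem.gain} to the four lines of \eqref{loop} in order, we obtain the following result.

\begin{lemma}\label{lem.cycle}
Under Assumptions \ref{ass.G}--\ref{ass.F}, there is $c_1>0$, depending only on the data, such that for $\kappa\le1$ and $0<\lambda\le c_1\min\{\gamma_1,\gamma_2\}$, every solution of \eqref{sys}, \eqref{alg.e} and \eqref{alg.delta} satisfies
\begin{gather}
\gamma_1\|\xi\|+\varepsilon\|v\|+\alpha_3\|e\|+\gamma_2\|\zeta\|+\|\dot v_{n-1}\|\lesssim\|d\|,\label{forward}\\
\|d\|\lesssim\kappa\|d\|+\|\delta\|.\label{back}
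\end{gather}
\end{lemma}

\begin{proof}
Each line of \eqref{loop}, after dividing the first by $k_1$, has the form required in Lemma \ref{lem.gain}, with $\gamma=\gamma_1,\varepsilon,\alpha_3,\gamma_2$, respectively.
For \eqref{loop.e}, this uses Lemma \ref{lem.H}.
The matrices $P$ and the Lipschitz bounds of these stable maps depend only on the data, and hence so do the constants in Lemma \ref{lem.gain}.
Let $c_1$ be the least of the constants $c$.
Since $\kappa\le1$, we have $\varepsilon\ge1$ and $\varepsilon,\alpha_3\ge\gamma_1$, so $\lambda$ is admissible for every line.

From \eqref{loop.xi} and \eqref{loop.v},
\begin{equation}\label{est.1}
\gamma_1\|\xi\|+\|\dot\xi\|\lesssim\|d\|,\qquad
\varepsilon\|v\|+\|\dot v\|\lesssim\|\dot\xi\|\lesssim\|d\|.
\end{equation}
As $v_0=\xi-Kv$, it follows that $\|\dot v_l\|\lesssim\|d\|$ for all $0\le l\le n-1$.
Since $\dot x=\dot v_0$, \eqref{loop.e} gives
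\begin{equation}\label{est.2}
\alpha_3\|e\|\lesssim\|\dot x\|\lesssim\|d\|.
\end{equation}
Assumption \ref{ass.f} and $\varepsilon\ge1$ imply $\|g\|\lesssim\sum_{l=0}^{n-1}\varepsilon^{l+1-n}\|v_l\|\lesssim\varepsilon^{1-n}\|\xi\|+\|v\|$.
Also, $|v_{n-1}|\le\chi|\xi|+|v|$.
Thus \eqref{loop.zeta} and \eqref{est.1} give
\begin{equation}\label{est.3}
\begin{aligned}
\gamma_2\|\zeta\|+\|\dot\zeta\|
&\lesssim(\varepsilon^{1-n}+\chi\gamma_2)\|\xi\|+(1+\gamma_2)\|v\|\\
&\lesssim\Big(\frac{1+\chi\alpha_2}{\alpha_1}+\frac{1+\gamma_2}{\varepsilon}\Big)\|d\|\le\kappa\|d\|.
\end{aligned}
\end{equation}
This proves \eqref{forward}.

By Assumption \ref{ass.F}, the $i$th block of $F-\mathcal F(x)$ has squared norm at most $\theta^2\sum_j|\hat x_j^i-x_j|^2$.
Hence $|F-\mathcal F(x)|\le\theta|e|$, and likewise $|\mathcal F(x^*+\xi)-\mathcal F(x)|\le\theta|Kv|$.
Therefore, \eqref{res} and \eqref{est.1}--\eqref{est.3} yield
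\[
\|d\|\lesssim\|\dot\zeta\|+\gamma_1\|v\|+\gamma_1\|e\|+\|\delta\|
\lesssim\Big(\kappa+\frac{\gamma_1}{\varepsilon}+\frac{\gamma_1}{\alpha_3}\Big)\|d\|+\|\delta\|.
\]
The bracket is at most $2\kappa$, which proves \eqref{back}.
\end{proof}

We can now prove \cite[Theorem 2]{DengLuo} in a quantitative form.

\begin{theorem}\label{th.s}
Under Assumptions \ref{ass.G}--\ref{ass.F}, there are $\kappa_1,c_1>0$, depending only on the data, with the following property.
For any positive gains with $\kappa\le\kappa_1$, there is $M>0$ such that every solution of \eqref{sys} with the algorithm \eqref{alg.s} satisfies
\[
|X(t)|\le M\exp\big(-c_1\min\{\gamma_1,\gamma_2\}\,t\big)|X(0)|,\quad t\ge0.
\]
Such gains exist, and with them $x(t)$ converges globally and exponentially to the Nash equilibrium of the game \eqref{game}.
\end{theorem}

\begin{proof}
Take $\delta=0$ and $\lambda=c_1\min\{\gamma_1,\gamma_2\}$ in Lemma \ref{lem.cycle}.
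Then \eqref{back} reads $\|d\|\le C\kappa\|d\|+C'|X(0)|$.
Let $\kappa_1=\min\{1,1/(2C)\}$.
Since $\|d\|$ is finite, $\kappa\le\kappa_1$ implies $\|d\|\le2C'|X(0)|$.
By \eqref{forward} and the invertibility of \eqref{coord}, $\|X\|\le M|X(0)|$ with $M$ independent of $T$ and of the solution.
As $T$ is arbitrary, this is the stated bound.
Gains with $\kappa\le\kappa_1$ were exhibited after \eqref{kappa}.
\end{proof}

\subsection{Distributed Output-Based Algorithm}

Suppose now that player $i$ measures $x_i$ but not its derivatives.
Fix a Hurwitz polynomial $s^n+\beta_1s^{n-1}+\dots+\beta_n$, and add its coefficients to the data.
The output-based algorithm consists of \eqref{alg.e} and
\begin{subequations}\label{alg.o}
\begin{align}
u_i&=-\sum_{l=1}^{n-1}\varepsilon^{n-l}k_lz_{i,l}-\alpha_1\nabla_{x_i}J_i(x_i,\hat x_{-i})-\alpha_2y_i,\\
\dot y_i&=\sum_{l=1}^{n-1}\varepsilon^{1-l}k_lz_{i,l}+\frac{\alpha_1}{\varepsilon^{n-1}}\nabla_{x_i}J_i(x_i,\hat x_{-i}),\\
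\dot z_{i,l}&=z_{i,l+1}+\Big(\frac{\varepsilon}{\mu}\Big)^{l+1}\beta_{l+1}(x_i-z_{i,0}),\quad 0\le l\le n-1,\label{alg.z}
\end{align}
\end{subequations}
where $z_{i,l}$ estimates $x_i^{(l)}$, $z_{i,n}:=0$, and $\mu>0$ is one more gain.

Write $z_l=\col(z_{1,l},\dots,z_{N,l})$.
The closed loop is again globally Lipschitz, and it has the equilibrium \eqref{equil} with $z_0=x^*$ and $z_1=\dots=z_{n-1}=0$.
We enlarge $X$ to include the deviation of the observer state.
This can only increase $|X(0)|$, so Lemma \ref{lem.cycle} remains valid.

The next result contains \cite[Theorem 4]{DengLuo}.

\begin{theorem}\label{th.o}
Under Assumptions \ref{ass.G}--\ref{ass.F}, there are $\kappa_2,c_2>0$, depending only on the data, with the following property.
For any positive gains with $\kappa+\mu\le\kappa_2$, there is $M>0$ such that every solution of \eqref{sys} with the algorithm \eqref{alg.e}, \eqref{alg.o} satisfies
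\[
|X(t)|\le M\exp\big(-c_2\min\{\gamma_1,\gamma_2\}\,t\big)|X(0)|,\quad t\ge0.
\]
Such gains exist, and with them $x(t)$ converges globally and exponentially to the Nash equilibrium of the game \eqref{game}.
\end{theorem}

\begin{proof}
Assume $\kappa+\mu\le1$.
Let $\eta=\col(\eta_0,\dots,\eta_{n-1})$ with $\eta_l=(z_l-x^{(l)})/(\varepsilon^l\mu^{n-1-l})$.
By \eqref{alg.z},
\[
\dot\eta=\frac{\varepsilon}{\mu}(B\otimes I_{Nm})\eta-\col(0,\dots,0,\dot v_{n-1}),
\]
where $B$ has first column $-\col(\beta_1,\dots,\beta_n)$, ones on the superdiagonal, and zeros elsewhere.
Its characteristic polynomial is $s^n+\beta_1s^{n-1}+\dots+\beta_n$, so $B$ is Hurwitz.
The other two lines of \eqref{alg.o} are \eqref{alg.delta} with
\[
\delta=\varepsilon\sum_{l=1}^{n-1}k_l\mu^{n-1-l}\eta_l.
\]
Let $c_2$ be the smaller of $c_1$ and the constant $c$ of Lemma \ref{lem.gain} for $B\otimes I_{Nm}$, and take $\lambda=c_2\min\{\gamma_1,\gamma_2\}$.
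Since $\varepsilon/\mu\ge\gamma_1$ and $\mu\le1$, Lemma \ref{lem.gain} and \eqref{forward} give
\begin{equation}\label{est.eta}
\frac{\varepsilon}{\mu}\|\eta\|\lesssim\|\dot v_{n-1}\|\lesssim\|d\|,\qquad
\|\delta\|\lesssim\varepsilon\|\eta\|\lesssim\mu\|d\|.
\end{equation}
Hence \eqref{back} becomes $\|d\|\le C(\kappa+\mu)\|d\|+C'|X(0)|$.
For $\kappa+\mu\le\kappa_2:=\min\{1,1/(2C)\}$, we obtain $\|d\|\le2C'|X(0)|$.
As $X$ is a linear function of $(\xi,v,e,\zeta,\eta)$, \eqref{forward} and \eqref{est.eta} give $\|X\|\le M|X(0)|$ with $M$ independent of $T$ and of the solution.
Admissible gains exist because $\kappa$ can be made arbitrarily small and does not involve $\mu$.
\end{proof}

\begin{remark}
The quantities $k_1\xi$, $v$, $e$, $\zeta$ and $\eta$ all occur in the Lyapunov functions of \cite{DengLuo}.
A predicted decision of the type $\xi$ was used earlier in \cite{RomanoPavel}, and $\eta$ is the usual scaled error of a high-gain observer (see \cite[Section 14.5]{Khalil}).
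The saving here comes from leaving the derivatives $\dot\xi$, $\dot x$, $\dot\zeta$ and $\dot v_{n-1}$ unexpanded when they act as inputs.
Lemma \ref{lem.gain} bounds them directly, so the subsystems can be estimated one after another.
\end{remark}

\begin{remark}
The theorems of \cite{DengLuo} assert convergence for suitably chosen gains, and Theorems \ref{th.s} and \ref{th.o} prove this in full.
We neither use nor recover the particular coefficients $\rho_i$ and $\hat\rho_i$ in the proofs of \cite{DengLuo}.
They rest on \cite[(15d)]{DengLuo}, which bounds $F$ by the estimation error alone, although $F=\mathcal F(x)\ne0$ when $e=0$ and $x\ne x^*$.
\end{remark}

\section{Examples}\label{sec.s}

This section gives two families of gains to which both theorems apply.
Let Assumptions \ref{ass.G}--\ref{ass.F} hold, and put $\kappa_0=\min\{\kappa_1,\kappa_2\}$.

\medskip
\emph{Example 1:} Gains ordered as in \cite{DengLuo}.

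The gains in \cite{DengLuo} are chosen with $\varepsilon^{n-1}<\alpha_2<\alpha_1<\varepsilon^n$.
For any $n\ge1$ and any exponents $n-1<q_2<q_1<n$, take $\alpha_1=\varepsilon^{q_1}$, $\alpha_2=\varepsilon^{q_2}$ and $\alpha_3\ge\varepsilon>1$. Then
\[
\kappa\le\varepsilon^{-q_1}+\varepsilon^{q_2-q_1}+\varepsilon^{-1}+3\varepsilon^{q_1-n},
\]
which tends to zero as $\varepsilon\to\infty$.
Thus both algorithms converge for all large $\varepsilon$ and all $0<\mu\le\kappa_0/2$, with rate at least $c_2\varepsilon^{q_2-n+1}$.

\medskip
\emph{Example 2:} Estimator and observer parameters independent of $\varepsilon$.

Let $n\ge2$ and fix any $\gamma>0$.
Take $\alpha_1=\alpha_2=\gamma\varepsilon^{n-1}$, $\alpha_3=4\gamma/\kappa_0$ and $\mu=\kappa_0/4$. Then
\[
\kappa+\mu=\frac{1}{\gamma\varepsilon^{n-1}}+\frac{1+2\gamma}{\varepsilon}+\frac{\kappa_0}{2}.
\]
For all large $\varepsilon$, both algorithms therefore converge with rate at least $c_2\gamma$, while $\alpha_3$ and $\mu$ stay fixed.
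By comparison, the conditions in \cite{DengLuo} require $\alpha_3>\varepsilon^2$.

\section{Conclusions}\label{sec.c}

This paper has given a short convergence proof for the two algorithms of Deng and Luo, for globally Lipschitz players of any order, strongly monotone Lipschitz pseudo-gradients, and strongly connected digraphs.
One estimate for stable subsystems bounds every error by the residual of gradient play, and bounds the residual by a multiple of itself plus an initial term.
This multiple is proportional to $\kappa$ under state feedback and to $\kappa+\mu$ under output feedback, so global exponential convergence follows once these numbers are small.

\begin{thebibliography}{99}

\bibitem{YeHu}
M.~Ye, G.~Hu, Distributed Nash equilibrium seeking by a consensus based approach, IEEE Transactions on Automatic Control 62~(9) (2017) 4811--4818.

\bibitem{RomanoPavel}
A.~R. Romano, L.~Pavel, Dynamic NE seeking for multi-integrator networked agents with disturbance rejection, IEEE Transactions on Control of Network Systems 7~(1) (2020) 129--139.

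\bibitem{DengLiu}
Z.~Deng, Y.~Liu, Distributed Nash equilibrium seeking algorithm design for multi-cluster games with high-order players, arXiv:2106.13369 (2021).

\bibitem{TangYi}
Y.~Tang, P.~Yi, Nash equilibrium seeking for high-order multi-agent systems with unknown dynamics, arXiv:2101.02883 (2021).

\bibitem{Huang}
J.~Huang, Distributed Nash equilibrium seeking for a class of uncertain nonlinear systems subject to bounded disturbances, IEEE Transactions on Automatic Control 69 (2024) 4859--4866.

\bibitem{LiTang}
W.~Li, Y.~Tang, Dynamic Nash equilibrium seeking for a class of nonlinear uncertain multi-agent systems, arXiv:2511.01002 (2025).

\bibitem{DengLuo}
Z.~Deng, J.~Luo, Distributed Nash equilibrium seeking for noncooperative games of high-order nonlinear multi-agent systems over weight-unbalanced digraphs, arXiv:2112.08744 (2021).

\bibitem{Zames}
G.~Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, IEEE Transactions on Automatic Control 11~(2) (1966) 228--238.

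\bibitem{DesoerVidyasagar}
C.~A. Desoer, M.~Vidyasagar, Feedback Systems: Input-Output Properties, Academic Press, New York, 1975.

\bibitem{NOS}
A.~Nedi\'c, A.~Olshevsky, W.~Shi, Achieving geometric convergence for distributed optimization over time-varying graphs, SIAM Journal on Optimization 27~(4) (2017) 2597--2633.

\bibitem{Liang}
S.~Liang, P.~Yi, Y.~Hong, K.~Peng, Distributed Nash equilibrium seeking for aggregative games via a small-gain approach, arXiv:1911.06458 (2019); also titled Exponentially convergent distributed Nash equilibrium seeking for constrained aggregative games.

\bibitem{LiuQin}
T.~Liu, Z.~Qin, Y.~Hong, Z.-P. Jiang, Distributed optimization of nonlinear multiagent systems: A small-gain approach, IEEE Transactions on Automatic Control 67~(2) (2022) 676--691.

\bibitem{HuHong}
J.~Hu, Y.~Hong, Leader-following coordination of multi-agent systems with coupling time delays, Physica A 374~(2) (2007) 853--863.

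\bibitem{Taussky}
O.~Taussky, A recurring theorem on determinants, American Mathematical Monthly 56~(10) (1949) 672--676.

\bibitem{Khalil}
H.~K. Khalil, Nonlinear Systems, 3rd Edition, Prentice Hall, Upper Saddle River, NJ, 2002.

\end{thebibliography}

\end{document}
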